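# Evidential Learning from Small Weights Finds n Whitened, Well-Separated Clusters with n Units

Claude

*Autonomous unpublished manuscript*

**Abstract:** In evidential learning, a competitive rule proposed by Jain and Wysotzki, each unit learns in proportion to the amount by which its activation exceeds the average. We prove a recovery theorem for this rule. Let a finite data set consist of $n\ge3$ clusters with whitened, affinely independent centers and arbitrary frequencies of at least $q$. Let the root mean square deviation from the centers be at most $c_0q^{11}$ in every direction, where $c_0$ is an absolute constant. Then evidential learning with exactly $n$ units converges to a state with one unit at each cluster, with probability tending to one as the random initial weights and the learning rates become small. No spare units, pruning, restarts, or learned lateral connections are needed. For a continuous-time version with weak synaptic noise and exponentially small initial weights, polynomially many pattern presentations suffice.

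**Keywords:** clustering, competitive learning, dead units, dynamical systems, evidential learning, uniform inhibition.

## 1 Introduction

The purpose of *competitive learning* is to distribute a layer of units over the clusters of its input, Grossberg (1976), Rumelhart & Zipser (1985). Its best-known defect is that one unit may capture several clusters, while other units share a cluster or never learn. Remedies include a conscience, DeSieno (1988), frequency-sensitive competition, Ahalt, Krishnamurthy, Chen, & Melton (1990), and learned lateral inhibition, Földiák (1990). The equilibria of a soft Hebbian rule are characterized in Moraitis, Toichkin, Journé, Chua, & Guo (2021).

Rigorous results on such misallocation mostly concern Gaussian mixtures. Jin, Zhang, Balakrishnan, Wainwright, & Jordan (2016) exhibit $n$ well-separated components on which randomly initialized EM fails with probability $1-e^{-\Omega(n)}$. Dasgupta & Schulman (2007) and Zhou, Xu, Fazel, & Du (2025) prove recovery when at least of order $n\log n$ centers are used. In one dimension, population EM with free weights converges globally (arXiv:2612.34252). Other provable methods use spectral or moment decompositions, Brubaker & Vempala (2008), Hsu & Kakade (2013), extract one cluster at a time, Voss, Belkin, & Rademacher (2014), or couple every pair of components, Ge, Huang, Jin, & Yuan (2015).

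Jain & Wysotzki (2004) proposed a simpler mechanism. Their discrimination network uses fixed, uniform inhibition to approximate the *evidence* for a unit, which is its activation minus the average activation. In *evidential learning*, every unit with positive evidence moves towards the input at a rate proportional to that evidence. They gave no convergence analysis of the rule. A closely related activation is the triangle code of Coates, Lee, & Ng (2011).

Our goal is to show that evidential learning can allocate units correctly with none to spare. We assume that the data form $n$ tight clusters with whitened, affinely independent centers, and that initial weights and learning rates are small. We prove that $n$ units then find all $n$ clusters with high probability (Theorem 4.1). The frequencies may be unequal and the shapes of the clusters are arbitrary. The noise is bounded only direction by direction, so in high dimension its total size may far exceed the distance between centers. For a version with synaptic noise we also bound the learning time by a polynomial (Theorem 5.1).

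To our knowledge this is the first such guarantee for a competitive rule whose units interact through a single uniform signal. Our geometric assumption is not needed in the results with $n\log n$ centers, and spectral methods can also cluster our data. The new point is that one shared signal suffices to make $n$ identical units choose $n$ different clusters.

The proof rests on three properties: ($P_1$) the competition settles, ($P_2$) it assigns one unit to each cluster, and ($P_3$) the assignment survives the growth of the weights. We derive the first two for a homogeneous model that describes learning at small weights. This reduction is familiar from rectifier networks, Maennel, Bousquet, & Gelly (2018), Kumar & Haupt (2024). There the hidden units initially specialize independently (see also Abedsoltan, Boix-Adsera, Kalogiannis, & Belkin, 2026). Here their evidences sum to zero, and the key result ($P_2$) says that this constraint makes every misallocation unstable.

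Section 2 specifies the rule and the data. Section 3 treats the homogeneous model, and Section 4 passes to the full rule. Section 5 adds synaptic noise, and Section 6 concludes. Proofs are collected in the appendices.

**Notation:** We write $|\cdot|$ for Euclidean norms, $t_+=\max(t,0)$, $t_-=(-t)_+$, and $[\,\cdot\,]$ for the indicator of a condition. A bar denotes an average over units. For $y=(y_1,\dots,y_n)\in(\mathbb R^d)^n$ put $Py=(y_i-\bar y)_i$. Thus $P$ is the orthogonal projection onto $V=\{u:\sum_iu_i=0\}$. The tuple $e_i\otimes z$ has $z$ in position $i$ and zeros elsewhere. We set $\lambda_*=1-1/n$. Constants in $O(\cdot)$ are absolute.

## 2 Clustering with evidential learning

Let $X\subset\mathbb R^d$ be a finite data set, with repetitions allowed, and let $\mathrm E$ denote the average over $x\in X$. There are $n\ge3$ units with weight vectors $y_1,\dots,y_n$. We always write $u=Py$. The evidence for unit $i$ on input $x$ is

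$$\langle x,y_i\rangle-\frac1n\sum_j\langle x,y_j\rangle=\langle x,u_i\rangle .$$

A unit is *dominating* if its evidence is positive. With exact evidence, as in Figure 4 of Jain & Wysotzki (2004), evidential learning is the iteration

$$y(t+1)=y(t)+\eta_t\,G(y(t),x_t),\qquad G_i(y,x)=\langle x,u_i\rangle_+\,(x-y_i). \tag{1}$$

The $x_t$ are drawn independently and uniformly from $X$, and the learning rates $\eta_t>0$ are deterministic.

Suppose that each $x$ has a hidden label $k(x)\in\{1,\dots,n\}$. Let $p_k>0$ be the frequency of label $k$, and let $q=\min_kp_k\le1/n$. We call $X$ *$\sigma$-clustered* with centers $\mu=(\mu_1,\dots,\mu_n)$ if

$$\langle\mu_k,\mu_l\rangle=\frac{[k=l]}{p_k}-1, \tag{2}$$

$$\mathrm E\,\langle x-\mu_{k(x)},z\rangle^2\le\sigma^2|z|^2\qquad\text{for all } z\in\mathbb R^d. \tag{3}$$

Condition (2) says that the centers are affinely independent and white. Indeed, $\sum_kp_k\mu_k=0$, and $Q=\sum_kp_k\mu_k\mu_k^T$ is the orthogonal projection onto their span, which has dimension $n-1$. Ordinary whitening produces this situation.

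**Lemma 2.1** *Suppose the cluster means of a data set are affinely independent. Let $s_B$ be the smallest nonzero eigenvalue of the between-cluster covariance, and let $s_W<s_B$ be the largest eigenvalue of the within-cluster covariance. Center the data, keep $n-1$ leading principal components, and scale them to unit variance. The result is $\sigma$-clustered with $\sigma^2=2s_W/s_B$.*

**Proof:** Appendix A. □

From now on $b>0$ is a sufficiently small absolute constant, and $X$ is $\sigma$-clustered with

$$\sigma\le b^6q^{11}. \tag{4}$$

We use the auxiliary quantities

$$\rho=bq,\qquad\gamma=b^3q^6,\qquad s=b^4q^{15/2},\qquad\theta=b^5q^8 .$$

Constants in $O(\cdot)$ do not depend on $b$.

## 3 The associated homogeneous model

Section 3.1 introduces the model. Sections 3.2 and 3.3 establish ($P_1$) and ($P_2$).

### 3.1 The model and its coordinates

The average update $g(y)=\mathrm E\,G(y,x)$ has components $g_i=h_i-Z_iy_i$, where

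$$h_i(y)=\mathrm E\,\langle x,u_i\rangle_+\,x,\qquad Z_i(y)=\mathrm E\,\langle x,u_i\rangle_+ .$$

For small weights the quadratic term $Z_iy_i$ is negligible. Dropping it gives the *homogeneous model* $\dot y=h(y)$. Its projection onto $V$ is a gradient system:

$$\dot u=\nabla F(u),\qquad F(u)=\frac12\sum_i\mathrm E\,\langle x,u_i\rangle_+^2 . \tag{5}$$

Call $u\in V$ *regular* if $\langle x,u_i\rangle\ne0$ for all $i$ and all nonzero $x\in X$. At such a point the Hessian $H(u)$ of $F$ on $V$ satisfies

$$\langle v,H(u)v\rangle=\sum_i\mathrm E\,[\langle x,u_i\rangle>0]\,\langle x,v_i\rangle^2,\qquad H(u)u=\nabla F(u).$$

A superscript $\circ$ indicates that every $x$ is replaced by $\mu_{k(x)}$. Let $\Xi:\mathbb R^d\to L^2(X)$ map $z$ to the function $\langle x,z\rangle$. Then $h_i=\Xi^*(\Xi u_i)_+$, $\|\Xi^\circ\|=1$, and $\|\Xi-\Xi^\circ\|\le\sigma$. Hence $h$ is 2-Lipschitz, $\|H\|\le2$, $Z_i\le2|u_i|$, and

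$$|h-h^\circ|\le3\sigma|u|,\qquad|Z_i-Z_i^\circ|\le\sigma|u_i|. \tag{6}$$

The desired direction of growth is $\nu=P\mu$. By (2),

$$\langle\mu_k,\nu_i\rangle=\frac{[i=k]-1/n}{p_k}. \tag{7}$$

So in direction $\nu$, unit $k$ alone dominates on $\mu_k$. Its evidence is inversely proportional to $p_k$, which lets rare and frequent clusters be learned at the same speed.

With $S=\sum_k1/p_k\in[n^2,q^{-2}]$ we have $|\mu|^2=S-n$ and $|\nu|^2=\lambda_*S$. Therefore $1\le|\nu|\le|\mu|\le1/q$ and $|\mu-\nu|\le|\nu|$. Every state has a unique decomposition

$$y=a\mu+w+c,\qquad a\in\mathbb R,\quad w\in V,\quad w\perp\nu,\quad Pc=0. \tag{8}$$

Here $u=a\nu+w$, $|a|\le|y|/|\nu|$, $|w|\le|y|$, and $|c|\le2|y|$.

### 3.2 ($P_1$) The competition settles

The function $F$ need not be twice differentiable at its critical points. The usual theorem on avoiding saddles, Lee, Simchowitz, Jordan, & Recht (2016), therefore does not apply. We use piecewise linearity instead.

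**Lemma 3.1** *Let $A$ be a symmetric operator on a Euclidean space, and let $\ell_1,\dots,\ell_m$ be nonzero vectors. For almost every initial value, the solution of*

$$\dot z=Az+\sum_e\langle\ell_e,z\rangle_+\,\ell_e$$

*has the following properties. After some time, each $\langle\ell_e,z(t)\rangle$ has a constant nonzero sign. The direction $z/|z|$ converges to an eigenvector for the largest eigenvalue of the resulting linear system.*

**Proof:** Appendix A. □

### 3.3 ($P_2$) One unit for each cluster

For noiseless data the maximum of $2F$ on the unit sphere of $V$ is $\lambda_*$, as the proof of Lemma 3.2 shows. The next result says that every point noticeably below this level has either a slope or an unstable direction.

**Proposition 3.1 (Instability of misallocation)** *Let $u\in V$, $|u|=1$, and $\lambda=2F(u)$. At least one of the following holds.*

*(a) $|\nabla F(u)-\lambda u|\ge\theta$.*

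*(b) There is a finite family of unit vectors $v\in V$ over which the average of $\langle v,H(u')v\rangle$ is at least $\lambda+\gamma/2$, for every regular $u'$ with $|u'-u|\le\theta$.*

*(c) $\lambda\ge\lambda_*-\gamma$.*

**Proof:** Appendix A. □

Two instabilities are responsible. If a unit responds to two clusters, a preference between them can grow at rate $\lambda_*$. If no unit does so and some cluster is unattended, the zero-sum constraint forces all attended clusters to have equally many units. One of these clusters then has more than its share, and a difference between two of its units can grow faster than the weights as a whole.

**Lemma 3.2** *If (c) holds, then after renumbering the units, the coordinates (8) of $u$ satisfy $a\ge q/2$ and $|w|\le\rho a/2$.*

**Proof:** Appendix A. □

**Corollary 3.1** *For almost every initial value in (5), the direction $u/|u|$ converges. After renumbering the units, its limit satisfies $a\ge q/2$ and $|w|\le\rho a/2$.*

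**Proof:** Apply Lemma 3.1 with $A=0$ and the vectors $|X|^{-1/2}P(e_i\otimes x)$, $x\ne0$. For large $t$, the point $u(t)$ is regular and the limit is a top eigenvector of $H(u(t))$. This excludes (a) and (b) at the limit, so Lemma 3.2 applies. □

## 4 Analysis of the full learning rule

We now restore the quadratic term and the random choice of inputs. Call an absolutely continuous path a *$\kappa$-solution* if $|\dot y-g(y)|\le\kappa|u|$ almost everywhere. Using (8), define a tube around the ray through $\mu$ by

$$\mathcal T=\{y:\ 0<a<2,\ \ |w|<\rho a,\ \ |c|<4\rho\}.$$

By Corollary 3.1, sufficiently small weights enter this tube. Property ($P_3$) says that they stay in it until they reach the centers.

**Proposition 4.1 (Stable growth)** *Let $\kappa\le\rho^2q/2$. A $\kappa$-solution starting in $\mathcal T$ remains there. For $t\ge t_*:=5\ln(2/a(0))$ it satisfies*

$$|y(t)-\mu|\le\frac{8\kappa}{q}+48\sigma q^{-3/2}+\frac2q\,e^{-(t-t_*)/8}.$$

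**Proof:** Appendix B. □

**Lemma 4.1** *On the ball $\mathcal B=\{|y-\mu|\le\rho\}$,*

$$\langle y-y',g(y)-g(y')\rangle\le-\tfrac14|y-y'|^2 .$$

*The field $g$ has a unique zero $y^*$ in $\mathcal B$, and $|y^*-\mu|\le24\sigma q^{-3/2}$. At each $y\in\mathcal B$, unit $k(x)$ is the only dominating unit for all but a fraction $16\sigma^2/q^4$ of the data.*

**Proof:** Appendix B. □

Combining ($P_1$)–($P_3$) gives the main result.

**Theorem 4.1 (Recovery without spare units)** *Let $X$ be $\sigma$-clustered with $n\ge3$ clusters and $\sigma\le b^6q^{11}$. Let $y^0$ be a random vector with a density on $(\mathbb R^d)^n$, independent of the inputs. For every $\zeta>0$ there is $\varepsilon_0>0$ with the following property. Run (1) from $y(0)=\varepsilon y^0$, where*

$$0<\varepsilon\le\varepsilon_0,\qquad\sum_t\eta_t=\infty,\qquad\sum_t\eta_t^2\le\varepsilon_0 .$$

*Then with probability at least $1-\zeta$ the weights converge, after renumbering the units, to $y^*$. In particular, unit $k$ ends within $24\sigma q^{-3/2}$ of $\mu_k$. For all but a fraction $16\sigma^2/q^4$ of the data, the correct unit is the only dominating one.*

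**Proof:** Appendix B. □

The threshold $\varepsilon_0$ depends on $X$, $\zeta$, and the law of $y^0$. We obtain no explicit bound for it.

**Role of the assumptions:** The initial weights cannot be arbitrary. Take three noiseless clusters of equal frequency. The states with $y_1=y_2=\mu_1$ and $y_3$ strictly between $\mu_2$ and $\mu_3$ form a segment of zeros of $g$. Its transverse eigenvalues are $-1/3$ and $-2/3$, so it attracts an open set.

Proposition 3.1 also needs a noise bound that decreases with $n$. Take equal frequencies and the $n^2$ data points $(\mu_k,\sigma\mu_l)$, labeled by $k$. The direction $u_i=(0,\mu_i)$ ignores the labels. It is an eigenvector of $H(u)$ with eigenvalue $\sigma^2\lambda_*$, while perturbations in the first block have eigenvalues at most $1/n$. It is therefore a local maximum of $F$ on the sphere once $\sigma^2>1/(n-1)$. We do not claim that the exponent 11 is sharp.

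## 5 Evidential learning with synaptic noise

A trajectory of (1) may linger near an unstable misallocation. To bound the learning time we add weak noise, proportional to the spread $|u|$ of the weights. Each pattern is presented for a period $\eta$, and

$$dy=G(y,x_{\lfloor t/\eta\rfloor})\,dt+\tau|u|\,dB, \tag{9}$$

where $B$ is a standard Brownian motion in $(\mathbb R^d)^n$. As before, we first examine the homogeneous model.

**Proposition 5.1** *Let $0<\tau\le b^7q^{11}/(nd)$, and let $dy=h(y)\,dt+\tau|u|\,dB$ start from an isotropic Gaussian vector of mean zero. The probability that $2F(u/|u|)<\lambda_*-\gamma$ throughout $[0,t]$ is at most $\exp(\tau^{-2}-\gamma t/16)$.*

**Proof:** Appendix C. □

Hitting times of Langevin dynamics on smooth landscapes are studied in Zhang, Liang, & Charikar (2017). Our proof uses the ground-state transformation of Witten (1982) and the localization formula in Simon (1983). These need no continuity of the Hessian.

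Put $R=\max(7/q,\max_{x\in X}|x|)$.

**Theorem 5.1 (Polynomial learning time)** *Let $X$ be as in Theorem 4.1, and let $0<\zeta<1/2$. One can choose $\tau,\eta,\varepsilon,T$ such that $1/\tau$, $1/\eta$, $\ln(1/\varepsilon)$, and $T$ are bounded by a fixed polynomial in $d$, $R$, and $1/\zeta$, and the following holds. Start (9) at $\varepsilon y^0$ with $y^0$ standard Gaussian. With probability at least $1-\zeta$, after renumbering the units,*

$$|y(T)-\mu|\le48\sigma q^{-3/2}+\zeta .$$

*In particular, the number $T/\eta$ of presentations is polynomial.*

**Proof:** Appendix C. □

## 6 Conclusion

Subtracting the average activation does more than provide a confidence value. On tight clusters with white, affinely independent centers, it also makes misallocations unstable while the weights are small. Evidential learning from small random weights therefore finds $n$ clusters with $n$ units. With weak synaptic noise and exponentially small initial weights it does so in polynomial time.

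Three questions remain open: the best power of $q$ in (4), a polynomial time bound without synaptic noise, and the outcome when the numbers of units and clusters differ.

## A Proofs of Sections 2 and 3

**Proof of Lemma 2.1:**
The $n-1$ leading eigenvalues of the total covariance are at least $s_B$. After the transformation, the between-cluster and within-cluster covariances therefore satisfy $C_B+C_W=I$ and $\|C_W\|\le s_W/s_B<1$.

Let $m_k$ be the new cluster means and put $\mu_k=C_B^{-1/2}m_k$. The square matrix with columns $\sqrt{p_k}(1,\mu_k)$ has orthonormal rows. So its columns are orthonormal, which is (2). The second moment of $x-\mu_{k(x)}$ is $C_W+(I-C_B^{1/2})^2\preceq2C_W$, which gives (3). □

**Proof of Lemma 3.1:**
The vector field is globally Lipschitz. Its time-$t$ maps are therefore bi-Lipschitz, and preimages of null sets are null.

The field is the gradient of a $C^1$ piecewise quadratic function $\Phi$, homogeneous of degree two. For $z(0)\ne0$, the direction $z/|z|$ follows the gradient flow of $\Phi(z)/|z|^2$. Gradient trajectories of a $C^1$ semialgebraic function on a bounded open set have finite length (Kurdyka, 1998, Theorem 2). Applying this on an annulus, we see that the direction converges to some $z^*$ with $\nabla\Phi(z^*)$ parallel to $z^*$.

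Call an initial value *exceptional* if the assertion about signs fails. We show that the exceptional set is null, by induction on $m$ plus the dimension. The case $m=0$ is trivial.

Suppose first that $A$ has an eigenvector orthogonal to every $\ell_e$. The projection of $z$ onto its orthogonal complement solves a system of the same kind, with the same values $\langle\ell_e,z\rangle$. The induction hypothesis and Fubini's theorem apply.

Otherwise each limit $z^*$ has $\langle\ell_e,z^*\rangle\ne0$ for some $e$, since it would else be such an eigenvector. From some integer time $j$ on, $\langle\ell_e,z\rangle$ then has a constant nonzero sign. From that time, $z$ solves the system in which $\ell_e$ is deleted and $A$ is either kept or replaced by $A+\ell_e\ell_e^T$. If $z(0)$ is exceptional, then $z(j)$ is exceptional for one of these $2m$ smaller systems. So the exceptional set lies in a countable union of null sets.

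Almost every trajectory thus follows one of finitely many symmetric linear systems from some integer time on. After removing countably many further null sets, its state at that time has a nonzero component in the top eigenspace. This proves the second assertion. □

In the next two proofs we use the matrix $r_{ik}=\langle\mu_k,u_i\rangle$, whose rows are units and whose columns are clusters. With $Q$ acting on each component,

$$\sum_ir_{ik}=0,\qquad\sum_kp_kr_{ik}=0,\qquad\|r\|^2:=\sum_{i,k}p_kr_{ik}^2=|Qu|^2 .$$

For $|u|=1$ we also have $|r_{ik}|\le|\mu_k|\le q^{-1/2}$.

**Proof of Proposition 3.1:**
Assume that (a) and (c) fail. We prove (b) in four steps.

*(1) Small $\lambda$.* Suppose $\lambda\le1/(4n)$. Fix a unit vector $z$ in the span of the centers, and take the $n$ unit vectors $v=\lambda_*^{-1/2}P(e_j\otimes z)$. The $j$-th of them has $v_j=\lambda_*^{1/2}z$. At a regular $u'$, each nonzero $x$ has a dominating unit, because the evidences sum to zero. So the average in (b) is at least

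$$\frac{\lambda_*}{n}\,\mathrm E\langle x,z\rangle^2\ge\frac{(1-\sigma)^2}{2n}\ge\lambda+\frac\gamma2 .$$

From now on let $\lambda>1/(4n)$.

*(2) A bound on the Hessian.* Call an entry *large* if $r_{ik}\ge s$. For a large entry and $|u'-u|\le\theta$ we have $\langle\mu_k,u'_i\rangle\ge s/2$. By (3) and Chebyshev's inequality, the fraction of data with $k(x)=k$ and $\langle x,u'_i\rangle\le0$ is at most $16\sigma^2/s^2$.

Let $v\in V$ be a unit vector. Replacing the factors $\langle x,v_i\rangle^2$ in the Hessian by $\langle\mu_{k(x)},v_i\rangle^2$ costs at most $3\sigma$. Moreover, $\sum_{i,k}\langle\mu_k,v_i\rangle^2\le1/q$, and $3\sigma+16\sigma^2/(qs^2)\le\gamma/2$. Hence

$$\langle v,H(u')v\rangle\ge\sum_{(i,k)\text{ large}}p_k\langle\mu_k,v_i\rangle^2-\frac\gamma2 . \tag{10}$$

*(3) Some row $i$ has large entries in two columns $k,l$.* Let $z$ be the unit vector along $\mu_k-\mu_l$. By (2) it is orthogonal to all other centers, so $p_k\langle\mu_k,z\rangle^2+p_l\langle\mu_l,z\rangle^2=1$. For $v=\lambda_*^{-1/2}P(e_i\otimes z)$, the right side of (10) is at least $\lambda_*-\gamma/2\ge\lambda+\gamma/2$.

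*(4) Every row has at most one large entry.* By (6), $|\lambda u-\nabla F^\circ(u)|\le2\theta$. The components of $\nabla F^\circ$ lie in the span of the centers. Thus $|u-Qu|\le8n\theta$ and $\|r\|^2\ge3/4$. By (2),

$$\langle\mu_k,\nabla F^\circ(u)_i\rangle=(r_{ik})_+-\sum_lp_l(r_{il})_+-\frac1n\sum_j(r_{jk})_++\frac1n\sum_{j,l}p_l(r_{jl})_+ .$$

Let each row $i$ choose a column $k_i$ containing its maximum $t_i\ge0$. Put

$$\alpha_i=p_{k_i}t_i,\qquad\beta_k=\frac1n\sum_{i:\,k_i=k}t_i .$$

All unchosen entries are below $s$, and $2\theta/\sqrt q\le s$. Therefore

$$\lambda r_{ik}=[k=k_i]\,t_i-\alpha_i-\beta_k+\bar\alpha+O(s). \tag{11}$$

Also $\sum_{i,k}p_k(r_{ik})_+=\frac12\sum_{i,k}p_k|r_{ik}|\ge\frac12\sqrt q\,\|r\|^2$. Unchosen entries contribute at most $ns$ to the left side, so

$$\sum_it_i\ge n\bar\alpha\ge\sqrt q/4,\qquad\bar\alpha\ge q^{3/2}/4. \tag{12}$$

Suppose $i\mapsto k_i$ is a bijection. Summing (11) over the chosen entries gives $(\lambda-\lambda_*)\sum_it_i=O(ns)$. By (12), $|\lambda-\lambda_*|=O(b^4q^6)<\gamma$. This contradicts the failure of (c).

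Some column is therefore not chosen. Its entries are below $s$ and sum to zero, so they are $O(ns)$. Applying (11) to this column gives

$$\alpha_i=\bar\alpha+O(ns)\qquad\text{for all } i.$$

In particular $t_i\ge\bar\alpha/2$, and all chosen entries are large.

Let column $k$ be chosen by $n_k\ge1$ rows. Average (11) over these $n_k$ entries and divide by their mean. The result is

$$\lambda=1-\frac{n_k}{n}+O(b^4q^5). \tag{13}$$

Hence all nonzero $n_k$ are equal. Since a column is missed, their common value is at least 2.

Over the chosen columns, the numbers $n_k/n$ sum to 1 and the $p_k$ sum to at most $1-q$. So some chosen column has

$$p_k\le(1-q)\frac{n_k}n\le\frac{n_k}n-2q^2 .$$

By (13), $1-p_k\ge\lambda+q^2$. Take two rows $i,j$ choosing this column, and put $v=(e_i-e_j)\otimes\mu_k/(\sqrt2|\mu_k|)$. The right side of (10) is at least

$$p_k|\mu_k|^2-\gamma/2=1-p_k-\gamma/2\ge\lambda+\gamma/2 .\qquad\square$$

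**Proof of Lemma 3.2:**
Let $r_k$ be the $k$-th column and put $\Delta_k=\lambda_*|r_k|^2-|(r_k)_+|^2$. By (c) and (6),

$$\lambda_*|u-Qu|^2+\sum_kp_k\Delta_k=\lambda_*-2F^\circ(u)\le2\gamma. \tag{14}$$

Fix a column. Let $t$ be its maximum, attained in row $i_k$, and let $m$ be the sum of its positive entries. Since the column sums to zero,

$$\Delta_k=\frac{m^2-|(r_k)_+|^2}{n}+\lambda_*\sum_{i\ne i_k}\Big((r_{ik})_--\frac m{n-1}\Big)^2 .$$

The first numerator is at least $m^2-tm\ge(m-t)^2$. Also $|(r_k)_+-me_{i_k}|^2\le2(m-t)^2$. Define

$$r'_{ik}=\omega_k\,\frac{[i=i_k]-1/n}{p_k},\qquad\omega_k=p_km/\lambda_* .$$

This column equals $m$ in row $i_k$ and $-m/(n-1)$ elsewhere. It follows that $\Delta_k\ge0$ and $|r_k-r'_k|^2\le(4n+4)\Delta_k\le6n\Delta_k$. By (14),

$$|u-Qu|^2\le4\gamma,\qquad\|r-r'\|\le\xi:=\sqrt{12n\gamma}=O(b^{3/2}q^{5/2}).$$

In particular $\lambda_*\sum_k\omega_k^2/p_k=\|r'\|^2\ge1/4$, so $\max_k\omega_k\ge q/2$.

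Put $\alpha_i=\sum_{k:\,i_k=i}\omega_k$. The vector $(\alpha_i-\bar\alpha)_i$ equals $\sum_kp_k(r'_k-r_k)$ and has norm at most $\xi$. So every $\alpha_i$ is at least $q/2-2\xi>0$. Thus $k\mapsto i_k$ is onto, and hence bijective.

Renumber the units so that $i_k=k$. Then $\omega_k=\alpha_k$, and (7) gives

$$|u-\bar\alpha\nu|\le2\sqrt\gamma+\xi+\xi/\sqrt q=O(b^{3/2}q^2).$$

Since $\bar\alpha>0$ and $|u|=1$, we get $a\ge1/(2|\nu|)\ge q/2$. Finally, $|w|\le|u-\bar\alpha\nu|\le bq^2/4\le\rho a/2$. □

## B Proofs of Section 4

**Proof of Proposition 4.1:**
In $\mathcal T$ we have $|u|\le2a/q$ and $|y_i|\le3q^{-1/2}$. By (6), $|g-g^\circ|\le6\sigma q^{-1/2}|u|$. Hence

$$|\dot y-g^\circ(y)|\le2a\kappa^\circ/q,\qquad\kappa^\circ:=\kappa+6\sigma q^{-1/2}\le\rho^2q .$$

By (7), $\langle\mu_k,u_i\rangle$ is positive in $\mathcal T$ exactly when $i=k$. Consequently

$$g_i^\circ(y)=(\lambda_*a+z_i)(\mu_i-y_i),\qquad z_i=p_i\langle\mu_i,w_i\rangle,\qquad|z_i|\le\rho a. \tag{15}$$

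Define $(Dv)_i=p_i\langle\mu_i,v_i\rangle\mu_i$ and $A=PDP$. Then $\|D\|\le1$, $A\succeq0$, and $A\nu=\lambda_*\nu$. The nonzero eigenvalues of $A$ are those of the Gram matrix of the vectors $\sqrt{p_i}P(e_i\otimes\mu_i)$. This matrix has entries

$$(\lambda_*-p_i)[i=j]+\sqrt{p_ip_j}/n .$$

It is a rank-one perturbation of a diagonal matrix, so its second eigenvalue is at most $\lambda_*-q$. Thus $A\preceq(\lambda_*-q)I$ on $\nu^\perp$.

Substituting (8) into (15) gives

$$\dot y=\lambda_*a(1-a)\mu-\lambda_*a(w+c)+(1-a)Dw+e,$$

where $|e|\le\rho a(|w|+|c|)+2\rho^2a\le8\rho^2a$. Note that $Dw=Aw+(I-P)Dw$ and $Aw\perp\nu$. Taking coordinates, we obtain almost everywhere

$$|\dot a-\lambda_*a(1-a)|\le8\rho^2a,$$

$$\frac d{dt}\frac{|w|}a\le-q\,\frac{|w|}a+16\rho^2,\qquad\frac d{dt}|c|\le a\Big(-\frac{|c|}2+\rho+16\rho^2\Big).$$

The second inequality uses $(1-a)A-\lambda_*I\preceq-qI$ on $\nu^\perp$, which holds for all $a\ge0$.

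Each of $a$, $|w|/a$, and $|c|$ decreases near its upper bound in $\mathcal T$. Moreover, $\dot a\ge a/5$ when $a\le1/2$. So the path stays in $\mathcal T$, and $a\ge1/2$ for $t\ge t_*$.

Finally, $|y-\mu|\le2/q$ in $\mathcal T$, and (15) yields

$$\frac d{dt}|y-\mu|\le-\frac a4\Big(|y-\mu|-\frac{8\kappa^\circ}q\Big).$$

Integration from $t_*$ proves the bound. □

**Proof of Lemma 4.1:**
Let $y\in\mathcal B$. By (7), $\langle\mu_k,u_i\rangle$ has modulus at least $1/(2n)$ and is positive exactly when $i=k$. Call $x$ *bad for $y$* if $|\langle x-\mu_{k(x)},u_i\rangle|\ge1/(2n)$ for some $i$. By (3), the fraction of bad points is at most $4n^2\sigma^2|u|^2\le16\sigma^2/q^4$. On all other points only unit $k(x)$ dominates.

For $y,y'\in\mathcal B$ put $f_i(x)=\langle x,u_i\rangle_+-\langle x,u'_i\rangle_+$. Then

$$g_i(y)-g_i(y')=\mathrm E\,f_i(x)(x-y_i)-Z_i(y')(y_i-y'_i).$$

The function $f_i$ has $L^2$ norm at most $2|u_i-u'_i|$. It vanishes unless $k(x)=i$ or $x$ is bad for $y$ or $y'$. Split

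$$x-y_i=(x-\mu_{k(x)})+(\mu_{k(x)}-\mu_i)+(\mu_i-y_i).$$

The Cauchy–Schwarz inequality gives

$$|\mathrm E\,f_i(x)(x-y_i)|\le2|u_i-u'_i|\,(\sigma+12\sigma q^{-5/2}+\rho)\le4\rho|u_i-u'_i| .$$

By (6) and (7), $Z_i(y')\ge\lambda_*-2\rho$. The stated inequality follows.

Since $g^\circ(\mu)=0$, we have $|g(\mu)|\le6\sigma q^{-3/2}$. The inequality with $y'=\mu$ shows that $g$ points inward on the boundary of $\mathcal B$. By Brouwer's theorem it has a zero there. The same inequality gives uniqueness and $|y^*-\mu|\le4|g(\mu)|$. □

The next lemma is a scale-invariant form of the interpolation method of stochastic approximation (see Benaïm, 1999). Let $R=\max(7/q,\max_x|x|)$ and $L=7R^2$. Where all $|y_i|\le2R$, each $G(\cdot,x)$ is $L$-Lipschitz and $|G(y,x)|\le L|u|$. Put $t_j=j/(8L)$ and call $[t_j,t_{j+1}]$ the $j$-th *window*.

**Lemma B.1** *Let $y(t)=y(0)+\int_0^tg(y(t'))\,dt'+M(t)$ be continuous, with all $|y_i(t)|\le R$. Suppose that on the $j$-th window*

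$$|M(t)-M(t_j)|\le\kappa_j|u(t_j)|,\qquad\kappa_j\le q/32 .$$

*Then on this window there is a $20L\kappa_j$-solution $\tilde y$ that agrees with $y$ at both endpoints and satisfies $|\tilde y-y|\le2\kappa_j|u(t_j)|$.*

**Proof:**
Let $\tilde M$ interpolate $M$ linearly between the endpoints, and put $\tilde y=y-M+\tilde M$. The distance bound is immediate and implies $|\tilde y_i|\le2R$. Since $\dot{\tilde y}=g(y)+\dot{\tilde M}$,

$$|\dot{\tilde y}-g(\tilde y)|\le(2L+8L)\kappa_j|u(t_j)| .$$

The maximum $m$ of $|u(t)-u(t_j)|$ on the window satisfies $m\le(|u(t_j)|+m)/8+\kappa_j|u(t_j)|$. Thus $m\le|u(t_j)|/4$ and $|P\tilde y|\ge|u(t_j)|/2$. □

**Proof of Theorem 4.1:**
*(1) Entry into the tube.* Let $z$ solve $\dot z=h(z)$ with $z(0)=y^0$. By Corollary 3.1, for almost every $y^0$ there is a time $T$ at which, after renumbering, $z(T)$ satisfies $a>0$ and $|w|<\rho a$.

If $\tilde y$ is a $\kappa$-solution starting at $\varepsilon y^0$, then $\tilde z=\tilde y/\varepsilon$ satisfies

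$$|\dot{\tilde z}-h(\tilde z)|\le\kappa|\tilde z|+2\varepsilon|\tilde z|^2 .$$

By Gronwall's inequality, $\tilde z(T)\to z(T)$ as $\kappa,\varepsilon\to0$, locally uniformly in $y^0$. So $\tilde y(T)\in\mathcal T$ for small $\kappa$ and $\varepsilon$.

Choose a compact set $K$ of such initial values that has probability at least $1-\zeta/2$. By compactness there is $\kappa\in(0,\rho^2q/2]$ such that, for all $y^0\in K$ and all sufficiently small $\varepsilon$, every $\kappa$-solution from $\varepsilon y^0$ enters $\mathcal T$ after renumbering. By Proposition 4.1 it eventually stays in $\mathcal B$.

*(2) Sampling errors.* Condition on $y^0\in K$. Take $\varepsilon_0$ so small that $|y(0)|\le R$ and all $\eta_t\le1/(8L)$. Each update of $y_i$ is then a convex combination of $y_i$ and $x_t$, so $|y_i|\le R$ throughout. Give step $t$ the duration $\eta_t$ and interpolate linearly. This defines $M$ in Lemma B.1. Let $\kappa_j$ be the maximum of $|M(t)-M(t_j)|/|u(t_j)|$ on window $j$.

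Let $I_j$ be the set of steps overlapping window $j$. Their total duration is at most $3/(8L)$, and step $t$ changes $u$ by at most $L\eta_t|u|$. So $u$ never vanishes, and $|u|$ varies over these steps by at most an absolute factor.

The increment of $M$ in step $t$ is the martingale difference $\eta_t(G(y,x_t)-g(y))$, of size $O(L\eta_t|u|)$, plus a term $O(L^2\eta_t^2|u|)$. Doob's inequality bounds the expectation of $\kappa_j^2$ by $O(L^2\sum_{t\in I_j}\eta_t^2)$. Each step overlaps at most two windows, so $\sum_j\kappa_j^2$ has expectation $O(L^2\varepsilon_0)$.

Hence $\kappa_j\to0$ almost surely. For small $\varepsilon_0$, with probability at least $1-\zeta/2$, we also have $20L\kappa_j\le\kappa$ for all $j$.

*(3) Convergence.* On this event Lemma B.1 provides a $\kappa$-solution $\tilde y$, which by step (1) eventually stays in $\mathcal B$. Both $|\dot{\tilde y}-g(\tilde y)|$ and $|\tilde y-y|$ tend to zero. By Lemma 4.1,

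$$\frac d{dt}|\tilde y-y^*|\le-\tfrac14|\tilde y-y^*|+o(1).$$

Therefore $y\to y^*$. □

## C Proofs of Section 5

**Proof of Proposition 5.1:**
Put $N=\dim V\le nd$ and $\beta=2/\tau^2$. By Itô's formula, $u/|u|$ is a diffusion on the unit sphere of $V$. Its generator is $\beta^{-1}\Delta+\langle\nabla F,\nabla\,\cdot\,\rangle$, with derivatives taken along the sphere. It is reversible for $dm=e^{\beta F}d\mathrm{vol}$, where $\mathrm{vol}$ is the uniform probability measure. Its Dirichlet form is $\mathcal E(\varphi)=\beta^{-1}\int|\nabla\varphi|^2dm$.

Let $\Omega=\{2F<\lambda_*-\gamma\}$. We claim that every Lipschitz function $\varphi$ supported in $\Omega$ satisfies

$$\mathcal E(\varphi)\ge\frac\gamma{16}\int\varphi^2dm. \tag{16}$$

Given (16), the semigroup killed on leaving $\Omega$ has norm at most $e^{-\gamma t/16}$ on $L^2(\Omega,m)$. The initial direction is uniform, and $1\le e^{\beta F}\le e^\beta$. By Cauchy–Schwarz, the survival probability is at most $e^{\beta/2-\gamma t/16}$, as asserted. It remains to prove (16).

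*(1) A bound along rotations.* Fix $u\in\Omega$, write $\lambda=2F(u)$, and let $v\in V$ be a unit vector. Put $J=vu^T-uv^T$, and let $W$ be differentiation along the field $u'\mapsto Ju'$. This field is tangent to the sphere, divergence free, and of length at most one. The function $WF$ is 4-Lipschitz. At regular points,

$$W^2F(u')=\langle Ju',H(u')Ju'\rangle+\langle\nabla F(u'),J^2u'\rangle, \tag{17}$$

where from here on $\nabla F$ is the gradient in $V$.

Substitute $\psi=\varphi e^{\beta F/2}$ in $\int(W\varphi)^2dm$, integrate the cross term by parts, and discard $\int(W\psi)^2d\mathrm{vol}$. This gives

$$\mathcal E(\varphi)\ge\int\Big(\frac12W^2F+\frac\beta4(WF)^2\Big)\varphi^2\,dm. \tag{18}$$

*(2) Functions of small support.* Suppose $\varphi$ is supported within distance $\theta/8$ of $u$. If alternative (a) of Proposition 3.1 holds, take $v$ along $\nabla F(u)-\lambda u$. Then $WF\ge\theta/2$ on the support. The bracket in (18) is at least $\beta\theta^2/16-2\ge\gamma/8$.

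If (a) fails, then (b) holds. At regular points $u'$ of the support, $H(u')u'=\nabla F(u')=\lambda u+O(\theta)$. Hence $(H(u')-\lambda)u=O(\theta)$. Since $Ju'=v-\langle v,u\rangle u+O(\theta)$, equation (17) becomes

$$W^2F(u')=\langle v,H(u')v\rangle-\lambda+O(\theta).$$

Its average over the family in (b) is at least $\gamma/4$, and we average (18) over that family. In both cases $\mathcal E(\varphi)\ge(\gamma/8)\int\varphi^2dm$.

*(3) Localization.* Let $\varrho=\theta/16$. For $z$ on the sphere put $\chi_z=C(\varrho-\mathrm{dist}(z,\cdot))_+$, using geodesic distance. Choose $C$ so that $\int\chi_z^2\,d\mathrm{vol}(z)=1$. A cap of radius $(1-1/N)\varrho$ has at least $(1-1/N)^{N-1}\ge1/3$ times the volume of a cap of radius $\varrho$. So $\int|\nabla\chi_z|^2d\mathrm{vol}(z)\le3N^2/\varrho^2$.

The cross terms in $\int\mathcal E(\chi_z\varphi)\,d\mathrm{vol}(z)$ vanish. Applying step (2) to each $\chi_z\varphi$ therefore gives

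$$\mathcal E(\varphi)\ge\Big(\frac\gamma8-\frac{3N^2}{\beta\varrho^2}\Big)\int\varphi^2dm .$$

By the bound on $\tau$, the subtracted term is $O(b\gamma)$. This proves (16). □

**Proof of Theorem 5.1:**
In the factor $x-y_i$ of $G_i$, replace $y_i$ by its projection onto the ball of radius $R$. Call the resulting field $\hat G$ and its average $\hat g$. Both are bounded by $L|u|$.

We compare three processes with noise $\tau|u|\,dB$ and initial state $\varepsilon y^0$. Their drifts are $h$, $\hat g$, and $\hat G(\cdot,x_{\lfloor t/\eta\rfloor})$. In each of them $\ln|u|$ has bounded coefficients, so $u$ never vanishes. The parameters are chosen in the order $\tau,\varepsilon,T,\eta$. Each of the following four steps loses probability at most $\zeta/4$.

*(1) Drift $h$.* Let $\tau$ satisfy the bound in Proposition 5.1, and put $T_1=16(\tau^{-2}+\ln(8/\zeta))/\gamma$. Let $t'$ be the first time at which $2F(u/|u|)\ge\lambda_*-\gamma$. Then $t'\le T_1$ except with probability $\zeta/8$.

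The process $e^{-5t}|y|^2$ is a supermartingale. So $|y|$ reaches $\sqrt\varepsilon$ by time $T_1$ with probability at most $\varepsilon nd\,e^{5T_1}$.

The process $\ln|u|$ has drift $2F(u/|u|)+\tau^2(N-2)/2\ge0$ and quadratic variation $\tau^2t$. Also $|u(0)|\ge\varepsilon^{3/2}$ except with probability $\varepsilon$. So $|u|$ drops to $\varepsilon^2$ by time $T_1$ with probability at most $\varepsilon+4\tau^2T_1/\ln^2(1/\varepsilon)$.

Take $\ln(1/\varepsilon)$ to be a large absolute multiple of $T_1/\zeta$. These probabilities then sum to at most $\zeta/8$, and $\sqrt\varepsilon<\rho$. By Lemma 3.2, with probability at least $1-\zeta/4$ and after renumbering,

$$t'\le T_1,\qquad\sup_{t\le t'}|y(t)|<\sqrt\varepsilon,\qquad y(t')\in\mathcal T,\qquad a(t')\ge q\varepsilon^2/2. \tag{19}$$

*(2) From $h$ to $\hat g$.* Stop both processes at $T_1$ or when $|y|$ reaches $\sqrt\varepsilon$. Until then their drifts differ by at most $2\sqrt\varepsilon\,|u|$. By Girsanov's theorem, the relative entropy of the stopped laws is at most $2\varepsilon T_1/\tau^2$. By Pinsker's inequality, their total variation distance is at most $\zeta/4$. So (19) holds for drift $\hat g$ with probability at least $1-\zeta/2$.

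*(3) Growth under $\hat g$.* Put

$$T=T_1+5\ln\frac4{q\varepsilon^2}+8\ln\frac6{q\zeta},\qquad\kappa'=\frac{\zeta\rho^2q}{40L},$$

and count windows from time $t'$. Suppose a window starts in $\mathcal T$. Then $|y_i(t_j)|\le3/q$ and $|u(t_j)|\le4/q$. Stop if $|y(t)-y(t_j)|$ reaches $|u(t_j)|$. Before that time all $|y_i|\le R$, so $\hat g=g$. Also $|u|\le2|u(t_j)|$, so the drift moves $y$ by at most $|u(t_j)|/4$.

Each coordinate of the noise has quadratic variation at most $\tau^2|u(t_j)|^2$ on the stopped window. By the exponential martingale inequality, the noise moves $y$ by at most $\kappa'|u(t_j)|$, except with probability

$$2nd\,\exp\Big(-\frac{\kappa'^2}{2\tau^2nd}\Big).$$

Outside this event the stop does not occur. Lemma B.1 then applies, and by Proposition 4.1 the next window also starts in $\mathcal T$.

The number of windows up to time $T$ is polynomial in $1/\tau$, $R$, and $1/\zeta$. A polynomially small $\tau$ thus makes the total failure probability at most $\zeta/4$. Apply Proposition 4.1 with $\kappa=20L\kappa'$ to the concatenated path $\tilde y$. The term $8\kappa/q$, the exponential term, and $|y(T)-\tilde y(T)|$ are each at most $\zeta/3$. This gives the asserted bound for drift $\hat g$, with all $|y_i|\le R$ up to time $T$.

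*(4) From $\hat g$ to single patterns.* Consider one presentation, conditional on the state at its start. The law with drift $\hat G(\cdot,x)$ has a density process $\Lambda_x$ with respect to the law with drift $\hat g$. It satisfies

$$d\Lambda_x=\Lambda_x\langle\psi_x,dB\rangle,\qquad\psi_x=\frac{\hat G(y,x)-\hat g(y)}{\tau|u|},\qquad|\psi_x|\le K:=\frac{2L}\tau .$$

If $K^2\eta\le1$, the variance of $\Lambda_x$ is at most $e^{K^2\eta}-1\le2K^2\eta$ throughout the presentation.

For a random pattern the density is $\Lambda=\mathrm E\,\Lambda_x$. Since $\mathrm E\,\psi_x=0$,

$$d\Lambda=\langle\mathrm E\,(\Lambda_x-1)\psi_x,\,dB\rangle .$$

By the Itô isometry, the final variance of $\Lambda$ is at most $2K^4\eta^2$. This bounds the relative entropy for one presentation. Choose $\eta$ so that $T/\eta$ is an integer. The chain rule and Pinsker's inequality then bound the total variation distance on $[0,T]$ by $K^2\sqrt{\eta T}$. A polynomially small $\eta$ makes this at most $\zeta/4$.

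The event obtained in step (3) thus has probability at least $1-\zeta$ for the third process. On this event the projection in $\hat G$ is never active, so that process coincides with (9) up to time $T$. □
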